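# Sharp Global Convergence of the SCF Iteration for Ratio Trace Wasserstein Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a sharp condition for global convergence of the self-consistent field (SCF) iteration on the generalized nonlinear eigenvalue problem behind ratio trace Wasserstein Discriminant Analysis (WDA). Let $\xi$, $c$, $C$ and $\eta$ be the Lipschitz constant, Crawford number, norm and arctangent gap of the matrix pair, and let $\kappa=C/c$. The theorem of Liu, Cai, Chen and Li needs at least $\kappa\xi\le c\sin\eta$. We prove that $\sqrt\kappa\,\xi<c\sin\eta$ suffices. For semidefinite pairs, which include those of WDA, the factor $\sqrt\kappa$ improves to $(\kappa+1)/(2\sqrt\kappa)$. This factor is optimal for every $\kappa$ and every subspace dimension $p\ge2$: any smaller one admits problems on which SCF cycles from almost every start. As an application, we obtain an explicit range of regularization parameters in which WDA-eig converges from every initial subspace.

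## 1 Introduction

Wasserstein Discriminant Analysis (WDA) [5] extends Fisher Discriminant Analysis (FDA) by weighting pairs of samples with entropic optimal transport plans. Liu, Cai, Chen and Li [8] introduced its ratio trace formulation, which leads to a generalized eigenvector-dependent nonlinear eigenvalue problem (NLEP). Their algorithm, **WDA-eig**, applies the self-consistent field (SCF) iteration to this problem. Their main theorem gives linear convergence at the rate $1/\rho$, for $\rho>1$, when $s_1\xi<c$ and

$$\eta>\arcsin(\rho C\xi/c^2)+\arctan(s_1\xi/c).\tag{1}$$

Here $s_1$ is the length of the first step, and the other constants are defined in Section 3.1.

Most other analyses of SCF concern the standard eigenvalue problem. Cai, Zhang, Bai and Li [3] proved global convergence, in the spectral norm, when the eigenvalue gap exceeds twice the Lipschitz constant. Sharp rates are known locally, near a solution [2, 13]. For the trace ratio formulation of WDA, [10] proved convergence of a different iteration under a monotonicity assumption.

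The factor $C/c^2$ in (1) comes from Sun's eigenspace perturbation theorem [12], and it is restrictive for ill-conditioned pairs. For a single eigenvector, there is a known residual bound with $1/c$ in its place [1]. For eigenspaces, [6] gives bounds in an inner product that depends on the pair. These results do not determine the correct dependence on $\kappa=C/c$ for Euclidean angles between subspaces, which is the distance in which the SCF hypotheses are stated.

In this paper, we show that the correct order is $\sqrt\kappa$ and find the optimal constant. We make three contributions. First, we prove a stronger perturbation bound for leading eigenspaces. It enlarges the admissible range of $\xi$ in (1) by a factor of at least $\sqrt\kappa$, removes $s_1$, and gives uniqueness of the limit. Second, we construct problems showing that the new condition is sharp. Third, we verify the hypotheses for WDA from the data, whereas [8] assumes both a Lipschitz bound on the transport plans and a gap along the iterates.

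**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_*$ for the nuclear norm, and $\preceq$ for the semidefinite order. The imaginary unit is $\mathrm i$, and $e_j$ is the $j$th coordinate vector. The set $\mathbb O^{d\times p}$, with $1\le p<d$, consists of the real $d\times p$ matrices with orthonormal columns. We identify two such matrices when they have the same range.

## 2 Methodology

In this section we recall the matrices of WDA and the iteration to be analyzed.

### 2.1 Background

Let $x^l_1,\dots,x^l_{n_l}\in\mathbb R^d$ be the samples of class $l$, and let $\lambda\ge0$. For $\mathbf P\in\mathbb O^{d\times p}$, the transport plan $\mathbf T^{l,l'}(\mathbf P)$ minimizes

$$\lambda\sum_{i,j}t_{ij}\|\mathbf P^T(x^l_i-x^{l'}_j)\|^2+\sum_{i,j}t_{ij}\log t_{ij}$$

over nonnegative matrices with row sums $1/n_l$ and column sums $1/n_{l'}$. We take these plans to be exact. The between-class and within-class matrices are $\mathbf C_b=\sum_{l<l'}\mathbf C^{l,l'}$ and $\mathbf C_w=\sum_l\mathbf C^{l,l}$, where

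$$\mathbf C^{l,l'}(\mathbf P)=\sum_{i,j}t^{l,l'}_{ij}(\mathbf P)\,(x^l_i-x^{l'}_j)(x^l_i-x^{l'}_j)^T.$$

### 2.2 The SCF Iteration

Let $A(\mathbf P)$ and $B(\mathbf P)\succ0$ be real symmetric $d\times d$ matrices that depend only on the range of $\mathbf P$. A *leading eigenspace* of a pair is an eigenspace belonging to its $p$ largest generalized eigenvalues. We call $\mathbf P$ a *solution* of the generalized NLEP if it spans a leading eigenspace of $(A(\mathbf P),B(\mathbf P))$.

Starting from $\mathbf P_0$, SCF takes $\mathbf P_{k+1}$ to be an orthonormal basis of a leading eigenspace of $(A(\mathbf P_k),B(\mathbf P_k))$. **WDA-eig** is the case $A=\mathbf C_b$, $B=\mathbf C_w$.

## 3 Analysis

We treat the general SCF iteration first and then specialize to **WDA-eig**. The proofs are in Sections 5–7.

### 3.1 Convergence of SCF

**Definitions.** The distance between two subspaces is the sine of their largest canonical angle:

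$$\operatorname{dist}(\mathbf P_1,\mathbf P_2)\triangleq\|\sin\Theta(\mathbf P_1,\mathbf P_2)\|=\|\mathbf P_1\mathbf P_1^T-\mathbf P_2\mathbf P_2^T\|.$$

Let $\mu_1(\mathbf P)\ge\dots\ge\mu_d(\mathbf P)$ be the arctangents of the eigenvalues of $(A(\mathbf P),B(\mathbf P))$. The *gap* at $\mathbf P$ is $\mu_p(\mathbf P)-\mu_{p+1}(\mathbf P)$. The Crawford number and the norm of the problem are

$$c\triangleq\min_{\mathbf P}\min_{x\in\mathbb C^d,\ \|x\|=1}|x^*(B(\mathbf P)+\mathrm iA(\mathbf P))x|,\qquad C\triangleq\max_{\mathbf P}\|A(\mathbf P)^2+B(\mathbf P)^2\|^{1/2}.$$

We set

$$\kappa\triangleq C/c\ge1,\qquad K(\kappa)\triangleq\frac{\kappa+1}{2\sqrt\kappa},$$

so that $1\le K(\kappa)\le\sqrt\kappa<2K(\kappa)$.

The assumptions are those of [8].

**A1:** There are $\xi_a,\xi_b\ge0$ such that, for all $\mathbf P,\mathbf Q\in\mathbb O^{d\times p}$,

$$\|A(\mathbf P)-A(\mathbf Q)\|\le\xi_a\operatorname{dist}(\mathbf P,\mathbf Q),\qquad\|B(\mathbf P)-B(\mathbf Q)\|\le\xi_b\operatorname{dist}(\mathbf P,\mathbf Q).$$

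**A2:** For every $k\ge1$, the gap at $\mathbf P_k$ is at least $\eta>0$.

We write $\xi\triangleq\sqrt{\xi_a^2+\xi_b^2}$. If $\eta>\pi/2$, we replace it by $\pi/2$. Define

$$\Gamma\triangleq\begin{cases}1,&\text{if }p=1,\\ K(\kappa),&\text{if }p\ge2\text{ and }A(\mathbf P)\succeq0\text{ for all }\mathbf P,\\ \min\{\kappa,\ K(\kappa)^2+2(\kappa+1)\sin\eta\}^{1/2},&\text{otherwise.}\end{cases}\tag{2}$$

In every case, $1\le\Gamma\le\sqrt\kappa$.

**Theorem 1. (Global Convergence)** *Assume **A1** and **A2**. If*

$$q\triangleq\frac{\Gamma\xi}{c\sin\eta}<1,$$

*then SCF converges to a solution $\mathbf P^*$, and*

$$\operatorname{dist}(\mathbf P_{k+1},\mathbf P^*)\le q\operatorname{dist}(\mathbf P_k,\mathbf P^*)\qquad\text{for all }k\ge1.$$

*Moreover, $\mathbf P^*$ is the only solution whose gap is at least $\eta$.*

Condition (1) implies $\rho\kappa\xi\le c\sin\eta$, and therefore $q\le1/(\rho\sqrt\kappa)$. So Theorem 1 applies whenever the theorem of [8] does, and its rate is smaller by a factor of at least $\sqrt\kappa$. For example, for a semidefinite problem with $\kappa=10^4$, the admissible range of $\xi$ is more than 199 times as long.

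The theorem also improves the condition of [3] in the spectral norm. Suppose that $B=\mathbf I$ and that the ordinary eigenvalue gap along the iterates is at least $\delta$. The pair $(tA,\mathbf I)$ has the same iterates for every $t>0$. Letting $t\to0$ in Theorem 1 gives the rate $\xi_a/\delta$ whenever $\delta>\xi_a$, in place of the requirement $\delta>2\xi_a$.

To state sharpness, fix $p<d$. We say that a factor $\Gamma'>0$ *fails at* $(\kappa_0,\eta)$ if there are two problems with the following properties.

- Both satisfy **A1**, $C/c\le\kappa_0$ and $\Gamma'\xi<c\sin\eta$.
- In both, $A(\mathbf P)\succ0$ and the gap is at least $\eta$ at every $\mathbf P$.
- For the first, SCF enters a cycle of period two from almost every $\mathbf P_0$.
- The second has at least three solutions.

**Theorem 2. (Sharpness)**

*(a) Let $p\ge2$ and $\kappa_0>1$. Every $\Gamma'<K(\kappa_0)$ fails at $(\kappa_0,\eta)$ for all sufficiently small $\eta$.*

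*(b) Let $p\ge2$, $\kappa_0\ge9/4$ and $0<\eta\le\pi/4$. Then $\Gamma'=\sqrt{\kappa_0}/9$ fails at $(\kappa_0,\eta)$.*

*(c) Let $p\ge1$, $0<\eta<\pi/2$ and $\kappa_0>1/\cos\eta$. Every $\Gamma'<1$ fails at $(\kappa_0,\eta)$.*

By (a), $K(\kappa_0)$ is the smallest factor valid for all semidefinite problems with $p\ge2$ and $C/c\le\kappa_0$. The third line of (2) tends to $K(\kappa)$ as $\eta\to0$, so it is asymptotically exact for indefinite problems. By (b), the order $\sqrt\kappa$ is necessary at each fixed gap $\eta\le\pi/4$. By (c), the factor for $p=1$ is exact.

### 3.2 Analysis for Supervised WDA

At $\lambda=0$ the plans are uniform, and $(\mathbf C_b,\mathbf C_w)$ is a constant pair $(\mathbf S_b,\mathbf S_w)$, which we call the FDA pair. Let $c_0$, $C_0$ and $\eta_0$ be its Crawford number, norm and gap. With $\bar x^l$ the mean of class $l$, define

$$\gamma_l\triangleq\max_{\|u\|=1}\Big(\frac1{n_l}\sum_i\big(u^T(x_i^l-\bar x^l)\big)^4\Big)^{1/2},\qquad\gamma\triangleq\sum_l\gamma_l.$$

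**Corollary 1.** *Suppose that $\mathbf S_w\succ0$, $\eta_0>0$ and*

$$0\le\lambda\le\lambda_0\triangleq\frac{c_0\sin\eta_0}{24\,p\,\gamma^2K(C_0/c_0)}.$$

*Then the NLEP of WDA has exactly one solution $\mathbf P^*$. From every $\mathbf P_0$, **WDA-eig** satisfies*

$$\operatorname{dist}(\mathbf P_{k+1},\mathbf P^*)\le\frac{3\lambda}{4\lambda_0}\operatorname{dist}(\mathbf P_k,\mathbf P^*)\qquad\text{for all }k\ge1.$$

The hypotheses involve only the FDA pair and directional fourth moments of the classes. The bound $\lambda_0$ contains no explicit factor of the sample size or of the dimension $d$.

## 4 Conclusion

For subspaces of dimension at least two, ill-conditioning reduces the global convergence threshold of SCF by a factor of order $\sqrt{C/c}$. For semidefinite pairs, the optimal factor that is uniform in the gap is $(C+c)/(2\sqrt{Cc})$. With any smaller factor, both convergence and uniqueness can fail. We have not determined the exact threshold at a fixed gap for $p\ge2$, nor whether $K(\kappa)$ remains valid for indefinite $A$ at every gap.

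## 5 Proof of Theorem 1. (Global Convergence of SCF)

**Definitions.** We use the numerical range description of definite pairs, as in [11]. Let $(A,B)$ be a real symmetric pair with $B\succ0$ and eigenvalues $\tan\mu_j$, where $\pi/2>\mu_1\ge\dots\ge\mu_d>-\pi/2$. Choose a real eigenbasis with

$$v_i^TAv_j=\delta_{ij}\sin\mu_j,\qquad v_i^TBv_j=\delta_{ij}\cos\mu_j.$$

Put $z(x)=x^*(B+\mathrm iA)x$ and $N(\theta)=A\cos\theta-B\sin\theta$. Then

$$z\Big(\sum_ja_jv_j\Big)=\sum_j|a_j|^2e^{\mathrm i\mu_j},\qquad x^*N(\theta)x=\operatorname{Im}\big(e^{-\mathrm i\theta}z(x)\big),\qquad v_i^TN(\theta)v_j=\delta_{ij}\sin(\mu_j-\theta).\tag{3}$$

The numerical range $\{z(x):x\in\mathbb C^d,\ \|x\|=1\}$ is convex by the Toeplitz–Hausdorff theorem. For unit $x$ we have $|z(x)|^2\le\|Ax\|^2+\|Bx\|^2\le\|A^2+B^2\|$.

Let $(\widetilde A,\widetilde B)=(A+E,B+F)$ be a second such pair, whose associated objects carry tildes. Set

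$$\epsilon=\|E^2+F^2\|^{1/2}=\|[E,\,-F]\|.$$

Then $|\tilde z(x)-z(x)|\le\epsilon$ for unit $x$. In Lemmas 1 and 3, both pairs have Crawford number at least $c>0$ and norm at most $C$, and

$$\tilde\mu_p-\mu_{p+1}\ge\eta,\qquad0<\eta\le\pi/2.\tag{4}$$

We write $\mathcal V=\operatorname{span}(v_1,\dots,v_p)$, $\widetilde{\mathcal V}=\operatorname{span}(\tilde v_1,\dots,\tilde v_p)$, and

$$\alpha=\tilde\mu_1,\qquad\beta=\mu_d,\qquad\nu=\mu_{p+1},\qquad\nu'=\nu+\eta.$$

For $j\le p<i$, these angles satisfy

$$\beta\le\mu_i\le\nu<\nu'\le\tilde\mu_j\le\alpha<\beta+\pi.$$

Finally, let $\operatorname{sn}\theta=\sin(\min\{\theta,\pi/2\})$.

The proof rests on three lemmas. The first gives lower bounds for two quadratic forms, with no loss in $\epsilon$.

**Lemma 1.** *If $\epsilon<c$, then*

$$-x^TN(\alpha)x\ge c\operatorname{sn}(\alpha-\nu)\|x\|^2\quad\text{for }x\in\operatorname{span}(v_{p+1},\dots,v_d),\tag{5}$$

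$$x^T\widetilde N(\beta)x\ge c\operatorname{sn}(\nu'-\beta)\|x\|^2\quad\text{for }x\in\widetilde{\mathcal V}.\tag{6}$$

*Proof.* For (5), let $\|x\|=1$. By (3), $\zeta=e^{-\mathrm i\alpha}z(x)$ has the form $|\zeta|e^{-\mathrm i\theta}$ with $\alpha-\nu\le\theta\le\alpha-\beta<\pi$. Thus $-x^TN(\alpha)x=|\zeta|\sin\theta=|\operatorname{Im}\zeta|$. If $\theta\le\pi/2$, the claim follows from $|\zeta|\ge c$.

Otherwise $\operatorname{Re}\zeta<0$. The point $\zeta'=e^{-\mathrm i\alpha}z(\tilde v_1/\|\tilde v_1\|)$ is within $\epsilon$ of the real number $e^{-\mathrm i\alpha}\tilde z(\tilde v_1/\|\tilde v_1\|)\ge c$. Hence $\operatorname{Re}\zeta'>0$ and $|\operatorname{Im}\zeta'|<c$. The segment from $\zeta$ to $\zeta'$ crosses the imaginary axis. By convexity of the numerical range, the crossing point has modulus at least $c$. This forces $|\operatorname{Im}\zeta|\ge c$ and proves (5).

For (6), apply the same argument to $\zeta=e^{-\mathrm i\beta}\tilde z(x)$, whose argument lies in $[\nu'-\beta,\alpha-\beta]$, and $\zeta'=e^{-\mathrm i\beta}\tilde z(v_d/\|v_d\|)$. □

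The second lemma is a variant of the Kantorovich and Wielandt inequalities [7], proved by the usual argument.

**Lemma 2.** *Let $J$ be symmetric with $c\mathbf I\preceq J\preceq C\mathbf I$, and let $\|u\|=1$. For every real vector $y$,*

$$\|y\|^2\le K(\kappa)^2+\frac{\kappa+1}{C}\,y^TJ(y-u).$$

*Proof.* Since $J^2\preceq(C+c)J-Cc\,\mathbf I$,

$$y^TJu\le\|Jy\|\le\frac{\|Jy\|^2}{C+c}+\frac{C+c}4\le y^TJy-\frac{Cc}{C+c}\|y\|^2+\frac{C+c}4.$$

Rearranging gives the claim. □

The third lemma is the eigenspace bound that replaces Sun's theorem. Its proof starts from a residual equation, as in [4, 12]. We write the solution of that equation as an average and estimate the mean square of its terms.

**Lemma 3.** *Under (4),*

$$\|\sin\Theta(\mathcal V,\widetilde{\mathcal V})\|\le\frac{\Gamma\epsilon}{c\sin\eta}$$

*holds with each of the following choices:*

*(i) $\Gamma=1$, if $p=1$;*

*(ii) $\Gamma=\sqrt\kappa$;*

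*(iii) $\Gamma=K(\kappa)$, if $\alpha-\beta\le\pi/2$, and in particular if $A,\widetilde A\succeq0$;*

*(iv) $\Gamma=\big(K(\kappa)^2+2(\kappa+1)\sin\eta\big)^{1/2}$.*

*Proof.* Every choice has $\Gamma\ge1$, so we may assume $\epsilon<c$. Let $x=\sum_{j\le p}a_j\tilde v_j$ be a real unit vector. Let $x'$ be its component in $\operatorname{span}(v_{p+1},\dots,v_d)$ along $\mathcal V$. The distance from $x$ to $\mathcal V$ is at most $\|x'\|$, so it suffices to bound $\|x'\|$. Below, sums over $i$ run over $i>p$, and sums over $j$ run over $j\le p$.

*The residual equation.* Since $\widetilde N(\tilde\mu_j)\tilde v_j=0$,

$$r_j\triangleq(E\cos\tilde\mu_j-F\sin\tilde\mu_j)\tilde v_j=-N(\tilde\mu_j)\tilde v_j.$$

Expand $\tilde v_j$ in the basis $v_1,\dots,v_d$ and multiply by $v_i^T$. By (3), the coefficient of $v_i$ is $v_i^Tr_j/\sin(\tilde\mu_j-\mu_i)$. Therefore

$$x'=\sum_{i,j}\frac{a_j\,v_iv_i^Tr_j}{\sin(\tilde\mu_j-\mu_i)}.\tag{7}$$

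*Separating the indices.* Put $f(\theta)=\sin(\theta-\beta)$ and $g(\theta)=\sin(\alpha-\theta)$. These functions satisfy

$$f(\theta)g(\theta')-g(\theta)f(\theta')=\sin(\alpha-\beta)\sin(\theta-\theta').\tag{8}$$

In particular, $f/g$ increases on $[\beta,\alpha)$ and $g/f$ decreases on $(\beta,\alpha]$. Define

$$\tau=\frac{f(\nu)g(\nu')}{g(\nu)f(\nu')},\qquad\sigma_i=\frac{f(\mu_i)/g(\mu_i)}{f(\nu)/g(\nu)},\qquad\omega_j=\frac{g(\tilde\mu_j)/f(\tilde\mu_j)}{g(\nu')/f(\nu')},\qquad h_j=\frac{f(\nu')}{f(\tilde\mu_j)}.$$

If the denominator of $\sigma_i$ or $\omega_j$ vanishes, so does the numerator, and we set the ratio equal to $1$. Then $0\le\tau<1$, $\sigma_i,\omega_j\in[0,1]$, and

$$\tau\sigma_i\omega_j=\frac{f(\mu_i)g(\tilde\mu_j)}{g(\mu_i)f(\tilde\mu_j)}.$$

Let $w_m=(1-\tau)\tau^m$ for $m\ge0$, with $0^0=1$. These weights sum to one. Applying (8) to $(\nu',\nu)$ and to $(\tilde\mu_j,\mu_i)$ gives

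$$\frac{\sin\eta}{\sin(\tilde\mu_j-\mu_i)}=\frac{g(\nu)}{g(\mu_i)}\,h_j\,\frac{1-\tau}{1-\tau\sigma_i\omega_j}=\frac{g(\nu)}{g(\mu_i)}\sum_mw_m\sigma_i^mh_j\omega_j^m.\tag{9}$$

Taking $i=p+1$, for which $\sigma_i=1$, and using $\omega_j^{2m}\le\omega_j^m$, we obtain

$$t_j\triangleq\frac{\sin\eta}{\sin(\tilde\mu_j-\nu)}=\sum_mw_mh_j\omega_j^m,\qquad\sum_mw_mh_j^2\omega_j^{2m}\le h_jt_j.\tag{10}$$

Substituting (9) into (7) gives

$$x'=\frac{g(\nu)}{\sin\eta}\sum_mw_m\,G_m\,[E,\,-F]\,y_m,\tag{11}$$

where

$$G_m=\sum_i\frac{\sigma_i^m}{g(\mu_i)}v_iv_i^T,\qquad y_m=\sum_ja_jh_j\omega_j^m\begin{bmatrix}\cos\tilde\mu_j\,\tilde v_j\\ \sin\tilde\mu_j\,\tilde v_j\end{bmatrix}.$$

*Bounding $G_m$.* Let $U$ have the columns $v_i/\sqrt{g(\mu_i)}$. Then $0\preceq G_m\preceq G_0=UU^T$, and $-U^TN(\alpha)U=\mathbf I$ by (3). So (5) yields

$$\|G_m\|\le\|U\|^2\le\frac1{c\operatorname{sn}(\alpha-\nu)}.\tag{12}$$

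If $p=1$, then (7) reads $x'=G_0(a_1r_1)$, with $\|a_1r_1\|\le\epsilon$. Since $\operatorname{sn}(\alpha-\nu)\ge\sin\eta$, this proves (i), which is essentially the single-vector bound of [1].

For general $p$, put $\psi=\max\{\alpha-\nu,\pi/2\}\in[\pi/2,\pi)$. Then $g(\nu)/\operatorname{sn}(\alpha-\nu)=\sin\psi$. By (11), (12) and the Cauchy–Schwarz inequality,

$$\|x'\|\le\frac{\epsilon}{c\sin\eta}\,\sqrt Y\sin\psi,\qquad Y\triangleq\sum_mw_m\|y_m\|^2.$$

It remains to prove $Y\sin^2\psi\le\Gamma^2$. We write $\theta_j=\tilde\mu_j-\nu$, which lies in $[\eta,\psi]$.

*Proof of (ii).* Apply (6) to both halves of $y_m$ and use $\operatorname{sn}(\nu'-\beta)\ge f(\nu')$. By (3) and (10),

$$cf(\nu')\,Y\le\sum_ja_j^2f(\tilde\mu_j)h_jt_j=f(\nu')\sum_ja_j^2t_j.$$

Moreover,

$$\sin\theta_j\sin(\psi+\eta-\theta_j)-\sin\eta\sin\psi=\sin(\theta_j-\eta)\sin(\psi-\theta_j)\ge0,$$

so $t_j\sin\psi\le\sin(\psi+\nu'-\tilde\mu_j)$. Consequently,

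$$cY\sin\psi\le\sum_ja_j^2\sin(\psi+\nu'-\tilde\mu_j)\le|\tilde z(x)|\le C.$$

Thus $Y\sin^2\psi\le\kappa$.

*Proof of (iii).* Let $\phi\in(-\pi/2,\pi/2)$ be the argument of the point nearest the origin in the numerical range of $\widetilde B+\mathrm i\widetilde A$. By convexity, $J=\widetilde B\cos\phi+\widetilde A\sin\phi$ satisfies $c\mathbf I\preceq J\preceq C\mathbf I$. The vectors $\tilde v_j$ are $J$-orthogonal, with $\tilde v_j^TJ\tilde v_j=\cos(\tilde\mu_j-\phi)>0$.

Apply Lemma 2 to each $y_m$, with the matrix $\operatorname{diag}(J,J)$ and the unit vector $u=(x\cos\nu',\,x\sin\nu')$. Averaging with the weights $w_m$ and using (10), we find

$$Y\le K(\kappa)^2+\frac{\kappa+1}C\sum_ja_j^2D_j,\qquad D_j\triangleq\cos(\tilde\mu_j-\phi)\,t_j\,\big[h_j-\cos(\tilde\mu_j-\nu')\big].\tag{13}$$

Expanding $f(\nu')=\sin\big((\tilde\mu_j-\beta)-(\tilde\mu_j-\nu')\big)$ in $h_j$ shows that

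$$D_j=-\cos(\tilde\mu_j-\phi)\,t_j\,\sin(\theta_j-\eta)\cot(\tilde\mu_j-\beta).\tag{14}$$

Hence $D_j\le0$ whenever $\tilde\mu_j-\beta\le\pi/2$. If $\alpha-\beta\le\pi/2$, this holds for all $j$, and $Y\le K(\kappa)^2$. When $A,\widetilde A\succeq0$, both $\alpha$ and $\beta$ lie in $[0,\pi/2)$, so the condition is met.

*Proof of (iv).* For $v=v_d/\|v_d\|$ we have $\operatorname{Re}(e^{-\mathrm i\phi}z(v))\ge v^TJv-\epsilon>0$. Thus $\cos(\beta-\phi)>0$, and $\phi<\beta+\pi/2$.

Consider an index with $\tilde\mu_j-\beta>\pi/2$. Then $0<\tilde\mu_j-\beta-\pi/2<\tilde\mu_j-\phi<\pi$, so $\cos(\tilde\mu_j-\phi)\le\sin(\tilde\mu_j-\beta)$. Now (14) gives

$$D_j\le\sin\eta\,\frac{\sin(\theta_j-\eta)}{\sin\theta_j}\le\frac{\sin\eta}{\sin\psi}.$$

For the last inequality, the ratio of sines is at most $1$ if $\theta_j\le\pi/2$, and $\sin\theta_j\ge\sin\psi$ otherwise. The same bound holds for the remaining indices, because there $D_j\le0$.

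Since $|\theta_j-\psi/2|\le\psi/2$, we also have

$$\cos(\psi/2)\sum_ja_j^2\le\operatorname{Re}\big(e^{-\mathrm i(\nu+\psi/2)}\tilde z(x)\big)\le C.$$

Inserting both estimates into (13), we conclude that

$$Y\sin^2\psi\le K(\kappa)^2+(\kappa+1)\sin\eta\,\frac{\sin\psi}{\cos(\psi/2)}\le K(\kappa)^2+2(\kappa+1)\sin\eta.\qquad\square$$

*Proof of Theorem 1.* Let $\mathcal G$ be the set of subspaces at which the gap is at least $\eta$. It is closed by **A1**, and hence compact. For $\mathbf P\in\mathcal G$, the leading eigenspace $S(\mathbf P)$ of $(A(\mathbf P),B(\mathbf P))$ is unique.

For $\mathbf P,\mathbf Q\in\mathcal G$,

$$\big[\mu_p(\mathbf P)-\mu_{p+1}(\mathbf Q)\big]+\big[\mu_p(\mathbf Q)-\mu_{p+1}(\mathbf P)\big]\ge2\eta.$$

One of the brackets is therefore at least $\eta$, and (4) holds for one ordering of the two pairs. By **A1**, $\epsilon\le\xi\operatorname{dist}(\mathbf P,\mathbf Q)$. Lemma 3 then gives, with $\Gamma$ as in (2),

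$$\operatorname{dist}(S(\mathbf P),S(\mathbf Q))\le q\operatorname{dist}(\mathbf P,\mathbf Q)\qquad\text{for all }\mathbf P,\mathbf Q\in\mathcal G.\tag{15}$$

By **A2**, $\mathbf P_k\in\mathcal G$ and $\mathbf P_{k+1}=S(\mathbf P_k)$ for $k\ge1$. By (15), the iterates form a Cauchy sequence, and their limit $\mathbf P^*\in\mathcal G$ satisfies $S(\mathbf P^*)=\mathbf P^*$. Applying (15) to $\mathbf P_k$ and $\mathbf P^*$ gives the rate. Applying it to two solutions in $\mathcal G$ gives uniqueness. □

## 6 Proof of Theorem 2. (Sharpness)

The following lemma reduces all three parts to a choice of two $p\times p$ matrices.

**Lemma 4.** *Let $A_1\succ0$ and $B_1\succeq\mathbf I_p$ be symmetric. Let $0\le\chi<\pi/2$ and $0<\eta<\pi/2$, and put $L=\|\cos\chi\,A_1^{-1}B_1+\sin\chi\,\mathbf I_p\|$. If*

$$\lambda_{\min}(A_1,B_1)>\tan\eta,\qquad\|A_1^2+B_1^2\|^{1/2}<\kappa_0,\qquad0<\Gamma'<L\sin\eta,$$

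*then $\Gamma'$ fails at $(\kappa_0,\eta)$.*

*Proof.* Choose $\xi$ with $1/L<\xi<\sin\eta/\Gamma'$, and let $R=B_1^{-1}A_1$. As $s\to0$, the norm of

$$W_s=(\cos\chi\,\mathbf I+\sin\chi\,R)(R-s\mathbf I)^{-1}$$

tends to $L$. Fix $s>0$ so small that $\xi\|W_s\|>1$ and that the pair

$$A_0=\operatorname{diag}(A_1,s\mathbf I_{d-p}),\qquad B_0=\operatorname{diag}(B_1,\mathbf I_{d-p})$$

has leading eigenspace $\operatorname{span}(e_1,\dots,e_p)$, gap greater than $\eta$, and norm less than $\kappa_0$. Its Crawford number is at least $1$, because $B_0\succeq\mathbf I$.

Take unit vectors $u,v\in\mathbb R^p$ with $u^TW_sv=\|W_s\|$. We also regard them as vectors in $\mathbb R^d$ by appending zeros. The matrix $H=e_du^T+ue_d^T$ has norm one. Consider the family

$$A^{(h)}=A_0+h\cos\chi\,H,\qquad B^{(h)}=B_0-h\sin\chi\,H.$$

For small $h$, its leading eigenspace is the range of $\begin{bmatrix}\mathbf I\\ Z(h)\end{bmatrix}$, where $Z$ is smooth and $Z(0)=0$. Let $e$ be the last coordinate vector of $\mathbb R^{d-p}$. The lower block of the eigenspace equation is

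$$h\cos\chi\,eu^T+sZ(h)=\big(Z(h)-h\sin\chi\,eu^T\big)R(h),$$

where $R(h)$ is smooth and $R(0)=R$. Differentiating at zero gives $Z'(0)=eu^TW_s$.

Let $\Pi_h$ be the orthogonal projector onto this eigenspace, and put $\varphi(h)=\xi\,e_d^T\Pi_hv$. The lower left block of $\Pi_h$ is $Z(\mathbf I+Z^TZ)^{-1}$. Hence $\varphi(0)=0$ and $\varphi'(0)=\xi\|W_s\|>1$. There are therefore $t>0$ and $\vartheta>1$ with

$$\varphi(h)/h\ge\vartheta\qquad\text{for }0<|h|\le t.\tag{16}$$

By continuity, we can decrease $t$ so that all pairs with $|h|\le t$ consist of positive definite matrices and have gap at least $\eta$. We can also arrange that their least Crawford number $c$ and greatest norm $C$ satisfy $C/c\le\kappa_0$ and $\Gamma'\xi<c\sin\eta$.

Let $\operatorname{clip}(a)=\max\{-t,\min\{a,t\}\}$. Define two problems, one for each sign, by

$$h_\pm(\mathbf P)=\operatorname{clip}(\pm\xi\,e_d^T\mathbf P\mathbf P^Tv),\qquad A(\mathbf P)=A^{(h_\pm(\mathbf P))},\qquad B(\mathbf P)=B^{(h_\pm(\mathbf P))}.$$

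Both satisfy **A1** with $\xi_a=\xi\cos\chi$ and $\xi_b=\xi\sin\chi$. Along SCF, the numbers $h_k=h_\pm(\mathbf P_k)$ obey

$$h_{k+1}=\operatorname{clip}(\pm\varphi(h_k)).$$

Take the minus sign, and suppose $h_0\ne0$. By (16), the signs of $h_k$ alternate and $|h_{k+1}|\ge\min\{t,\vartheta|h_k|\}$. After finitely many steps, SCF alternates between the ranges of $\Pi_t$ and $\Pi_{-t}$. These differ, because $\varphi(t)>0>\varphi(-t)$. The excluded starts satisfy $e_d^T\mathbf P_0\mathbf P_0^Tv=0$. They form the zero set of a nonzero analytic function on the Grassmann manifold, which has measure zero.

With the plus sign, $h=0$ and $h=\pm t$ are fixed points. The ranges of $\Pi_0$, $\Pi_t$ and $\Pi_{-t}$ are then three distinct solutions. □

*Proof of Theorem 2.* For (a) and (b), take $\chi=0$ and $w=(e_1+e_2)/\sqrt2\in\mathbb R^p$. For $b\ge1$ and $0<\delta<\delta'$, set

$$B_1=\operatorname{diag}(1,b,1,\dots,1),\qquad A_1=B_1^{1/2}\big(\delta\,ww^T+\delta'(\mathbf I-ww^T)\big)B_1^{1/2}.$$

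Then $\lambda_{\min}(A_1,B_1)=\delta$, $\|A_1^2+B_1^2\|^{1/2}\le b\sqrt{1+\delta'^2}$, and

$$A_1^{-1}B_1=\frac1{\delta'}\mathbf I+\Big(\frac1\delta-\frac1{\delta'}\Big)B_1^{-1/2}ww^TB_1^{1/2}.\tag{17}$$

The matrix $B_1^{-1/2}ww^TB_1^{1/2}$ has norm $\frac12\sqrt{(1+1/b)(1+b)}=K(b)$, and its $(1,2)$ entry is $\sqrt b/2$.

(a) Choose $1<b<\kappa_0$ with $K(b)>\Gamma'$. Let $\delta=(1+\eta)\tan\eta$ and $\delta'=\sqrt\delta$. As $\eta\to0$, we have $b\sqrt{1+\delta'^2}\to b$, and (17) gives $L\sin\eta\to K(b)$. So Lemma 4 applies for all small $\eta$.

(b) Let $b=4\kappa_0/9$ and $\delta'=2\delta$. The $(1,2)$ entry of (17) gives $L\ge\sqrt b/(4\delta)=\sqrt{\kappa_0}/(6\delta)$. At $\delta=\tan\eta\le1$,

$$b\sqrt{1+4\delta^2}\le\frac{4\sqrt5}9\kappa_0<\kappa_0,\qquad L\sin\eta\ge\frac{\sqrt{\kappa_0}\cos\eta}6>\frac{\sqrt{\kappa_0}}9.$$

Both strict inequalities persist when $\delta$ is slightly larger than $\tan\eta$, and Lemma 4 applies.

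(c) Take instead $B_1=\mathbf I$, $A_1=\delta\mathbf I$ and $\chi=\eta$. As $\delta$ decreases to $\tan\eta$, we have $\sqrt{1+\delta^2}\to1/\cos\eta<\kappa_0$ and

$$L\sin\eta=\Big(\frac{\cos\eta}\delta+\sin\eta\Big)\sin\eta\to1.$$

Lemma 4 again applies. □

## 7 Proof of Corollary 1. (Convergence of WDA-eig)

For a symmetric matrix $G$, let $\mathbf C^{l,l'}[G]$ be defined as in Section 2.1, but with the transport cost $(x_i^l-x_j^{l'})^TG(x_i^l-x_j^{l'})$. The choice $G=\mathbf P\mathbf P^T$ gives the WDA matrices, and $G=0$ gives the FDA pair.

The next lemma adapts the derivative and fourth-moment estimates of Rioux, Goldfeld and Kato [9, Proposition 2 and Corollary 5]. Using the nuclear norm lets us work with directional moments.

**Lemma 5.** *For symmetric $G$ and $D$,*

$$\|\mathbf C^{l,l'}[G+D]-\mathbf C^{l,l'}[G]\|\le4\lambda\gamma_l\gamma_{l'}\|D\|_*.$$

*Proof.* Call an array *additive* if it has the form $(a_i+b_j)$. For symmetric $M$, define the array

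$$\Phi_M(i,j)=(x_i^l-\bar x^l)^TM(x_j^{l'}-\bar x^{l'}).$$

The cost associated with $M$ equals $-2\Phi_M$ plus an additive array.

The optimal plan has positive entries, and the objective has a positive definite Hessian. By the implicit function theorem, the plan is smooth along the path $G+sD$. Let a dot denote the derivative in $s$. Put $\Psi_{ij}=\dot t_{ij}/t_{ij}$, and use the inner product $\langle X,X'\rangle_T=\sum_{i,j}t_{ij}X_{ij}X'_{ij}$.

The optimality conditions say that $\log t_{ij}$ plus $\lambda$ times the cost is additive. Hence $\Psi-2\lambda\Phi_D$ is additive. Since the marginals are fixed, $\Psi$ is orthogonal to every additive array. It follows that $\|\Psi\|_T\le2\lambda\|\Phi_D\|_T$.

For unit $u$, the Cauchy–Schwarz inequality and the marginal constraints give $\|\Phi_{uu^T}\|_T^2\le\gamma_l\gamma_{l'}$. The spectral decomposition of $D$ then gives $\|\Phi_D\|_T\le\|D\|_*\sqrt{\gamma_l\gamma_{l'}}$. Therefore

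$$|u^T\dot{\mathbf C}^{l,l'}u|=2\,|\langle\Psi,\Phi_{uu^T}\rangle_T|\le4\lambda\gamma_l\gamma_{l'}\|D\|_*.$$

Integrate over $s\in[0,1]$ and maximize over $u$. □

*Proof of Corollary 1.* We have $\mathbf C_b(\mathbf P)\succeq0$. Also $\mathbf C_w(\mathbf P)\succ0$, because $\mathbf S_w\succ0$ and all transport weights are positive.

We apply Lemma 5 and sum over $l\le l'$. Since $\|\mathbf P\mathbf P^T-\mathbf Q\mathbf Q^T\|_*\le2p\operatorname{dist}(\mathbf P,\mathbf Q)$, assumption **A1** holds with

$$\xi\le8p\lambda\gamma^2=\frac\lambda{\lambda_0}\cdot\frac{c_0\sin\eta_0}{3K(C_0/c_0)}.$$

Since $\|\mathbf P\mathbf P^T\|_*=p$, every WDA pair differs from the FDA pair by a perturbation of size

$$\epsilon\le4p\lambda\gamma^2\le\frac{c_0\sin\eta_0}6.$$

Thus $c\ge5c_0/6$ and $C\le7C_0/6$. The function $K$ increases on $[1,\infty)$ and satisfies $K(a\kappa)\le\sqrt a\,K(\kappa)$ for $a\ge1$. Hence $K(C/c)\le\sqrt{7/5}\,K(C_0/c_0)$.

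For the gap, we follow Stewart's argument [11]. The perturbation changes each $\arg z(x)$ by at most $\arcsin(\epsilon/c_0)$. By the Courant–Fischer theorem, the same bound holds for each $\mu_j$. We have $\eta_0<\pi/2$ because $\mathbf S_b\succeq0$, so convexity of $\arcsin$ on $[0,1]$ gives $\arcsin(\epsilon/c_0)\le\eta_0/6$. The gap at every $\mathbf P$ is therefore at least $\eta=2\eta_0/3$, and $\sin\eta\ge\frac23\sin\eta_0$.

Theorem 1 now applies from every start, with

$$q\le\frac\lambda{\lambda_0}\cdot\frac13\cdot\sqrt{\frac75}\cdot\frac65\cdot\frac32\le\frac{3\lambda}{4\lambda_0}.$$

Every solution has gap at least $\eta$, so the solution is unique. □
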